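# Decidability and Undecidability of Concept Sketching under $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept sketch is an $\mathcal{ALC}$ concept with holes, to be completed from labeled examples. Sketching has been analyzed for holes of bounded size, over closed-world data, and without an ontology. We remove these three restrictions and ask whether a sketch has any fitting completion over a given signature $\Sigma$. Suppose that each hole occurs with a single polarity, as it does when it occurs only once. If the ontology has no holes, we prove that the problem is decidable for every $\Sigma$. If holes may also occur in the ontology, it is 2ExpTime-complete provided that $\Sigma$ contains one otherwise unused role name. That proviso cannot be dropped: without it, the problem is undecidable for a fixed ontology with a single hole, where $\Sigma$ omits one concept name. Finally, if negative examples must be provably negative and $\Sigma$ may omit symbols, the problem is undecidable for a fixed concept sketch in which each hole occurs once, although it is decidable without a sketch. Both decision procedures rest on a characterization of the completable sketches by finite marked interpretations.

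## 1 INTRODUCTION

Description logic (DL) concepts are usually learned in the presence of an ontology [Lehmann and Hitzler, 2010, ten Cate et al., 2023]. The data is incomplete, and a concept covers an individual when the ontology and the data together entail membership. The basic decision problem is whether any concept fits the examples, since a learner can be both complete and terminating only if this is decidable. It has been studied under the name *separability* [Funk et al., 2019, Jung et al., 2022]. For $\mathcal{ALC}$ concepts over a given signature, with fresh helper symbols allowed, it is 2ExpTime-complete [Jung et al., 2021]. Funk et al. [2025] study the parallel problem of fitting a whole ontology. In all these works the shape of the hypothesis is free.

Wu et al. [2026] let an expert prescribe that shape. Following sketching for programs [Solar-Lezama et al., 2006] and for temporal logic [Lutz et al., 2023], they introduce *concept sketches* and analyze the cost of completing them. Their examples are explicit finite interpretations, and every missing subconcept has size at most a given bound $b$. They leave reasoning with an ontology to future work.

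While $b$ is part of the input, an ontology raises no question of decidability, because one can enumerate the completions and call a reasoner. But when that search fails, the expert cannot tell whether $b$ was too small or the sketch is wrong. Over finite interpretations this is harmless, since a hole has only finitely many possible extensions. Lutz et al. [2023] use this fact for temporal sketches, and even grammar constraints remain decidable over finite structures [Krogmeier and Madhusudan, 2023]. Under an ontology, one filler must behave correctly in infinitely many models.

There is reason to expect trouble. Filling unknowns so that a concept holds in all models is *unification*. Wolter and Zakharyaschev [2008] proved it undecidable for extensions of $\mathcal{ALC}$, and Pawlowski [2026] recently did so for $\mathcal{ALC}$ itself, with a single variable. Sketch fitting thus lies between separability, which is decidable, and unification, which is not. The methods for separability do not apply directly, because they treat negative examples one at a time and conjoin the results. A conjunction of completions need not be a completion.

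A further question comes from a scenario that motivates Wu et al.: repairing part of a faulty axiom while keeping the rest. There the hole is *inside the ontology*, so its filler acts at every element of every model. Pattern-guided abduction [Du et al., 2017] addresses a related practical task. We treat both kinds of holes together.

**Contributions.** Call an instance *unipolar* if no hole occurs with both polarities (Definition 3.2). This includes all sketches of Wu et al.

1. **Characterization.** A unipolar instance has a fitting completion exactly when a certain finite marked interpretation, which we call a separating catalogue, exists (Theorem 4.5).
2. **Concept sketches.** Unipolar sketch fitting under a hole-free $\mathcal{ALC}$ ontology is decidable, for every signature and with no bound on the fillers (Theorem 5.1).
3. **Ontology sketches.** With holes also in the ontology, unipolar sketch fitting is 2ExpTime-complete if the signature has a spare role name (Theorem 5.3). This matches the complexity of separability without a sketch. For restricted signatures without a spare role, a single hole makes the problem undecidable (Theorem 6.1).
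4. **Strong negative examples.** If negative examples must entail the negation of the concept, then fitting over a restricted signature is undecidable for a fixed sketch with no repeated hole (Theorem 6.4). This is the only one of our theorems that uses the undecidability of unification.

## 2 PRELIMINARIES

We use the standard syntax and semantics of $\mathcal{ALC}$ [Baader et al., 2017]. Interpretations may be infinite. A *signature* $\Sigma=(\Sigma_C,\Sigma_R)$ consists of finitely many concept names and role names. An *ontology* $\mathcal O$ is a finite set of inclusions $C\sqsubseteq D$. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, and $\mathrm{ind}(\mathcal A)$ is its set of individuals. We write $\mathcal O,\mathcal A\models C(a)$ if $g(a)\in C^{\mathcal I}$ for every model $\mathcal I$ of $\mathcal O$ and every homomorphism $g:\mathcal A\to\mathcal I$. If this fails, it fails in a finite model.

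Concepts over $\Sigma$ are invariant under $\Sigma$-bisimulation, and they distinguish any two non-bisimilar elements of a finite interpretation. A $\Sigma$-interpretation is *reduced* if no two distinct elements are $\Sigma$-bisimilar. A map $f$ is a *bounded morphism* if $d$ and $f(d)$ satisfy the same concept names and $f$ maps the $r$-successors of $d$ onto those of $f(d)$, for all $d$ and $r$.

We use the following classical result [Emerson and Jutla, 1999, Wilke, 2001].

**Proposition 2.1.** *Satisfiability of modal $\mu$-calculus formulas, given as systems of fixpoint equations (equivalently, as alternating parity automata with $\varepsilon$-moves), is decidable in exponential time. Every satisfiable formula has a finite model.*

## 3 OPEN-WORLD SKETCHES

A *sketch* is a concept in which *holes* may stand in place of subconcepts. These are the Type-0 holes of Wu et al. [2026], without the size bound. Their Type-1 and Type-2 holes stand for constructors. We resolve those first by trying the exponentially many choices, which affects none of our upper bounds.

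**Definition 3.1** (Open-world sketch fitting)**.** An *instance* $(\mathcal O,P,N,\Sigma)$ consists of a finite set $\mathcal O$ of inclusions between sketches, finite sets $P$ and $N$ of *examples*, and a signature $\Sigma$. An example is a triple $(\mathcal A,a,\psi)$, where $a\in\mathrm{ind}(\mathcal A)$ and the *query* $\psi$ is a sketch. A *completion* $\sigma$ maps each hole to a concept over $\Sigma$. It *fits* if
$$\mathcal O[\sigma],\mathcal A\models\psi[\sigma](a)$$
holds for all examples in $P$ and for none in $N$. The problem is to decide whether a fitting completion exists.

In concept learning, all examples have the same query. Allowing different queries is convenient: for instance, the negative example $(\mathcal A,a,\bot)$ requires $\mathcal A$ to remain consistent. A role name in $\Sigma$ is *spare* if it occurs nowhere in $\mathcal O$, $P$ or $N$. In particular, it is not offered to Type-1 holes.

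**Definition 3.2** (Unipolar instance)**.** Let $\omega$ be the negation normal form of the conjunction of all $\neg C\sqcup D$ with $C\sqsubseteq D\in\mathcal O$. For $e=(\mathcal A,a,\psi)$, let $\varphi_e$ be the negation normal form of $\neg\psi$. The instance is *unipolar* if no hole has both a negated and an unnegated occurrence among $\omega$ and the $\varphi_e$.

If all examples share the query $\psi$ and each hole occurs once in $\psi$ and $\mathcal O$ together, the instance is unipolar. In a unipolar instance, we may negate fillers where needed, and so assume that the holes $Y_1,\dots,Y_h$ occur only unnegated in $\omega$ and the $\varphi_e$.

A *countermodel* of $e$ under $\sigma$ is an interpretation satisfying $\omega[\sigma]$ everywhere, with a homomorphism from $\mathcal A$ that sends $a$ into $\varphi_e[\sigma]$. Thus $\sigma$ fits if and only if every negative example has a countermodel and no positive example has one.

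For an illustration, take $\mathcal O=\emptyset$ and the query $\exists r.?$ at $a$. Let the positive ABox be $\{r(a,b),A(b),r(a,c),B(c)\}$, and let the negative ones be $\{r(a,b),A(b)\}$ and $\{r(a,c),B(c)\}$. The filler $B$ handles the first negative example, and $A$ handles the second. No filler handles both. It would have to fail at some $A$-element and at some $B$-element, and a new element with just these two successors refutes the positive example. Deciding fitting therefore requires control over every way of reassembling parts of the negative countermodels. Table 1 summarizes what we prove.

Table 1: Open-world sketch fitting with unbounded fillers.

| Holes | Condition | Signature | Result | Reference |
|---|---|---|---|---|
| in queries | unipolar | arbitrary | decidable | Theorem 5.1 |
| anywhere | unipolar | has a spare role | 2ExpTime-complete | Theorem 5.3 |
| in the ontology | one occurrence | restricted, no spare role | undecidable | Theorem 6.1 |
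| in the query | each once, strong negatives | restricted, has a spare role | undecidable | Theorem 6.4 |

## 4 CATALOGUES

Fix a unipolar instance, and let $n\ge1$ bound the number of individuals in an example. Making the $Y_i$ false more often can only destroy countermodels. We therefore list the situations in which the negative examples need them, and make them false everywhere else. The construction combines type elimination [Pratt, 1979] with the use of functional bisimulations in Jung et al. [2021].

Let $\mathrm{cl}$ contain the subconcepts of $\omega$ and of the $\varphi_e$, the concept names in the ABoxes, and $\Sigma_C$. A *type* is a set $t\subseteq\mathrm{cl}$ that contains $\omega$, both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions, and that contains neither $\bot$ nor a pair $A,\neg A$. Let $\mathrm{Tp}$ be the set of types. A type is *marked* if some $Y_i$ is a member of it. We write $t\to_r t'$ if $\forall r.C\in t$ implies $C\in t'$. We say that $t'$ *witnesses* $\exists r.C\in t$ if $t\to_r t'$ and $C\in t'$.

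**Definition 4.1** (Catalogue and match)**.** A *catalogue* $\mathcal G$ is a $\Sigma$-interpretation, possibly empty, with sets $Y_1^{\mathcal G},\dots,Y_h^{\mathcal G}$ of *marked* elements. Let $*$ be a new symbol, read as "outside the catalogue". A set $S\subseteq\mathrm{Tp}\times(\Delta^{\mathcal G}\cup\{*\})$ is *supported* if every $(t,d)\in S$ satisfies:

- **(S1)** If $d=*$, then $t$ is unmarked. Otherwise $t$ contains exactly those names of $\Sigma_C$ that hold at $d$, and $Y_i\in t$ implies $d\in Y_i^{\mathcal G}$.
- **(S2)** If $d\ne*$ and $r\in\Sigma_R$, then for each $r$-successor $d'$ of $d$ there is $(t',d')\in S$ with $t\to_r t'$. Moreover, each $\exists r.C\in t$ is witnessed by some $(t',d')\in S$ where $d'$ is an $r$-successor of $d$.
- **(S3)** If $d=*$ or $r\notin\Sigma_R$, then each $\exists r.C\in t$ is witnessed by a type occurring in $S$.

Let $\Gamma(\mathcal G)$ be the greatest supported set. A *match* of $e=(\mathcal A,a,\psi)$ in $\mathcal G$ assigns a pair $(t_b,d_b)\in\Gamma(\mathcal G)$ to each individual $b$ so that:

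- $\varphi_e\in t_a$, and $A\in t_b$ for all $A(b)\in\mathcal A$;
- for all $r(b,c)\in\mathcal A$ we have $t_b\to_r t_c$, and if $d_b\neq*$ and $r\in\Sigma_R$, then $(d_b,d_c)\in r^{\mathcal G}$.

The catalogue is *separating* if every negative example has a match and no positive example has one.

**Lemma 4.2** (Transfer)**.** *Let $f:\mathcal G\to\mathcal G'$ be a bounded morphism over $\Sigma$ with $f(Y_i^{\mathcal G})\subseteq Y_i^{\mathcal G'}$ for all $i$, and put $f(*)=*$. Then $(t,d)\in\Gamma(\mathcal G)$ implies $(t,f(d))\in\Gamma(\mathcal G')$, so $f$ maps matches to matches. If $f$ is surjective and $f^{-1}(Y_i^{\mathcal G'})=Y_i^{\mathcal G}$ for all $i$, then $(t,f(d))\in\Gamma(\mathcal G')$ also implies $(t,d)\in\Gamma(\mathcal G)$.*

*Proof.* The image of a supported set is supported. Under the additional assumptions, so is the preimage. □

**Lemma 4.3** (From matches to countermodels)**.** *Suppose $Y_i^{\mathcal G}\subseteq\sigma(Y_i)^{\mathcal G}$ for all $i$. Then every example with a match in $\mathcal G$ has a countermodel under $\sigma$.*

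*Proof.* Define $\mathcal J$ on $\Gamma(\mathcal G)\uplus\mathrm{ind}(\mathcal A)$, so that each element $x$ carries a pair $(t_x,d_x)$. Let $x$ satisfy the concept names in $t_x$. Include the role assertions of $\mathcal A$. Add an $r$-edge from $x$ to $y\in\Gamma(\mathcal G)$ whenever $t_x\to_r t_y$, subject to $(d_x,d_y)\in r^{\mathcal G}$ if $d_x\ne*$ and $r\in\Sigma_R$.

By (S1) and (S2), the pairs $(x,d_x)$ with $d_x\neq*$ form a $\Sigma$-bisimulation. Hence $Y_i\in t_x$ implies $x\in\sigma(Y_i)^{\mathcal J}$. Induction on $C$, using (S2) and (S3) for existential restrictions, now shows that $C\in t_x$ implies $x\in C[\sigma]^{\mathcal J}$. □

**Lemma 4.4** (From countermodels to matches)**.** *For every finite reduced catalogue $\mathcal G$ one can compute a completion $\sigma$ such that $Y_i^{\mathcal G}\subseteq\sigma(Y_i)^{\mathcal G}$ for all $i$, and every example with a countermodel under $\sigma$ has a match in $\mathcal G$.*

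*Proof.* Take the names in $\Sigma_C$ and one distinguishing $\Sigma$-concept for each pair of distinct elements. Let $\nu_d$ be the conjunction of those among them that hold at $d$ and the negations of the others. Then $\nu_d\sqcap\nu_{d'}$ is unsatisfiable for $d\ne d'$. Put $\chi_d^0=\nu_d$ and
$$\chi_d^{j+1}=\nu_d\sqcap\mathop{\Large\sqcap}_{r\in\Sigma_R}\Big(\forall r.\bigsqcup_{(d,d')\in r^{\mathcal G}}\chi_{d'}^j\ \sqcap\mathop{\Large\sqcap}_{(d,d')\in r^{\mathcal G}}\exists r.\chi_{d'}^j\Big).$$
Let $m=|\mathrm{Tp}|(|\Delta^{\mathcal G}|+1)$ and $\sigma(Y_i)=\bigsqcup_{d\in Y_i^{\mathcal G}}\chi_d^{m+n}$. Each $d$ satisfies every $\chi_d^j$, which gives the first claim.

Let $\Gamma^0$ be the set of pairs satisfying (S1). Let $\Gamma^{j+1}$ contain those that also satisfy (S2) and (S3) with $S=\Gamma^j$. The sequence decreases, so $\Gamma^m=\Gamma(\mathcal G)$.

Consider a countermodel with homomorphism $g$, and let $\mathrm{tp}(x)$ be the set of $C\in\mathrm{cl}$ such that $x$ satisfies $C[\sigma]$. We show by induction on $j\le m$:

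1. if $x$ satisfies $\chi_d^l$ with $l\ge j$, then $(\mathrm{tp}(x),d)\in\Gamma^j$;
2. if $\mathrm{tp}(x)$ is unmarked, then $(\mathrm{tp}(x),*)\in\Gamma^j$.

For (S1) in item 1, if $Y_i\in\mathrm{tp}(x)$, then $x$ satisfies $\nu_{d'}$ for some $d'\in Y_i^{\mathcal G}$, and necessarily $d'=d$. Condition (S2) follows from the definition of $\chi_d^l$ and item 1 for $j-1$. For (S3), take an actual witness $y$. Either its type is unmarked and item 2 applies, or it satisfies some $\chi_{d'}^{m+n}$ and item 1 applies.

Put $t_b=\mathrm{tp}(g(b))$. Call $b$ *anchored* if it can be reached from an individual with a marked type along zero or more $\Sigma$-role assertions. Fewer than $n$ steps suffice. So for anchored $b$, the element $g(b)$ satisfies $\chi_d^l$ for some $l>m$ and a unique $d$, and we set $d_b=d$. For the other individuals set $d_b=*$. All these pairs lie in $\Gamma(\mathcal G)$.

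If $b$ is anchored and $r(b,c)\in\mathcal A$ with $r\in\Sigma_R$, then $c$ is anchored and $g(c)$ satisfies $\nu_{d'}$ for an $r$-successor $d'$ of $d_b$. Hence $d_c=d'$, and we have a match. □

**Theorem 4.5** (Characterization)**.** *A unipolar instance has a fitting completion if and only if it has a finite reduced separating catalogue.*

*Proof.* ($\Leftarrow$) Take $\sigma$ from Lemma 4.4. By Lemmas 4.3 and 4.4, the examples with countermodels are exactly those with matches.

($\Rightarrow$) Let $\sigma$ fit, and let $\mathcal I$ be the disjoint union of finite countermodels of the negative examples. Let $\mathcal G$ be the quotient of its $\Sigma$-reduct by bisimilarity, with $Y_i^{\mathcal G}=\sigma(Y_i)^{\mathcal G}$. The pairs $(\mathrm{tp}(x),[x])$ form a supported set, so every negative example has a match. By Lemma 4.3, no positive example has one. □

## 5 DECIDABILITY

Whether a given finite catalogue is separating can be checked directly. The difficulty is to search through all reduced ones. Shrinking a catalogue may make distinct elements bisimilar, and merging these may create a match of a positive example.

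**Theorem 5.1** (Concept sketches)**.** *Open-world sketch fitting is decidable for unipolar instances whose ontology contains no holes.*

*Proof sketch (full proof in Appendix A).* Holes now occur only within a bounded depth of the queried individual. Beyond a bounded depth, an element of the catalogue matters only through the hole-free types that it can carry. We unravel a separating catalogue to that depth and keep boundedly many successors per node. Elements that have few possible replacements are retained. The other frontier elements are replaced by equivalent elements of rapidly increasing sizes, which prevents any merging. This gives a computable bound on the size of a separating catalogue. □

Holes in the ontology act at unbounded depth, so this argument does not cover them. A spare role removes the need for reducedness instead.

If $N=\emptyset$, it suffices to test the completion with $\sigma(Y_i)=\bot$ for all $i$, so assume $N\neq\emptyset$. Treat the $Y_i$ as concept names. A *candidate* is a finite interpretation that satisfies $\omega$ everywhere and admits, for each $e=(\mathcal A,a,\psi)\in N$, a homomorphism from $\mathcal A$ sending $a$ into $\varphi_e$. We view it as a catalogue by keeping only $\Sigma$ and the $Y_i$. A catalogue is *safe* if no positive example has a match in it.

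**Lemma 5.2.** *A unipolar instance with a spare role has a fitting completion if and only if it has a safe candidate.*

*Proof.* ($\Rightarrow$) Take $\mathcal I$ from the proof of Theorem 4.5, with $Y_i^{\mathcal I}=\sigma(Y_i)^{\mathcal I}$. It is safe by Lemma 4.2, applied to the quotient map.

($\Leftarrow$) In a candidate, the pairs $(\mathrm{tp}(d),d)$ are supported. So the negative examples have matches, and every element carries some type in $\Gamma$. Reinterpret the spare role $s$ as a simple directed path through all elements. The result is reduced. No type mentions $s$, so (S2) for $s$ only asks that successors carry some type. Hence $\Gamma$ is unchanged. No ABox mentions $s$, so the matches are unchanged too. Now apply Theorem 4.5. □

**Theorem 5.3** (Ontology sketches)**.** *Open-world sketch fitting is 2ExpTime-complete for unipolar instances with a spare role. Holes may occur in the ontology and in the queries.*

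*Proof sketch (full proof in Appendix B).* A safe candidate exists if and only if some candidate has a safe forest unraveling. In a forest, a match splits into small trees labeled with types, and there are exponentially many such trees. We enumerate the doubly exponentially many descriptions of which trees occur. For each description that excludes all positive matches, we test a $\mu$-calculus formula of exponential size. Hardness is inherited from Jung et al. [2021]. □

A *strong negative* example requires $\mathcal O[\sigma],\mathcal A\models\neg\psi[\sigma](a)$, as in Fanizzi et al. [2008]. It is a positive example with query $\neg\psi$. When $\psi$ has no holes, such examples preserve unipolarity. Funk et al. [2025] propose studying ontology fitting with a prescribed signature or with strong negative examples. For concept queries and with a spare role, Theorem 5.3 decides both variants, even over a background ontology.

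## 6 UNDECIDABILITY

### 6.1 NO SPARE ROLE

**Theorem 6.1** (One hole in the ontology)**.** *There are a fixed ontology $\mathcal O$ with a single occurrence of a single hole, and a fixed signature $\Sigma$ consisting of all symbols of $\mathcal O$ except one concept name, for which open-world sketch fitting is undecidable. All queries can be taken to be $\bot$.*

Positive examples with query $\bot$ forbid homomorphic images of ABoxes. A forbidden pattern cannot demand that two paths meet, so it does not build a grid directly. We use a structure in which *inequality itself* is witnessed by positive patterns among earlier elements. Reducedness and acyclicity then force this structure one element at a time.

**The intended structures.** Fix a deterministic Turing machine with an undecidable halting problem, on tape cells $0,1,2,\dots$, that never visits cell $0$. A *cell content* is a tape symbol, possibly paired with a state. Let $\lambda$ compute a cell's next content from three adjacent contents. We may assume that halting is signaled by a single content $F$.

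For an input $w$, put $j_0=|w|+4$ and define $c(i,j)$ for $0\le i<j$ as follows. Rows $j<j_0$ are blank. Row $j_0$ holds the initial configuration, starting in cell $1$. For $j>j_0$, the content $c(i,j)$ is blank if $i\in\{0,j-2,j-1\}$, and otherwise
$$c(i,j)=\lambda\big(c(i-1,j-1),\,c(i,j-1),\,c(i+1,j-1)\big).$$
The head moves at most one cell per step, so these rows list the computation. Thus $F$ occurs if and only if the machine halts on $w$.

Number the pairs $(0,1),(0,2),(1,2),(0,3),\dots$ by $2,3,4,5,\dots$. Both coordinates of a pair are smaller than its number. The structure $\mathcal S_k$ has domain $\{0,\dots,k\}$ and a $\mathsf{pre}$-edge from each $u\geq1$ to $u-1$. Elements $0$ and $1$ have labels $Z_0$ and $Z_1$. The number of $(i,j)$ has label $c(i,j)$, a $\mathsf{col}$-edge to $i$ and a $\mathsf{row}$-edge to $j$.

Let $\Sigma$ consist of these three roles and of the *labels*: $Z_0$, $Z_1$ and all cell contents. Let $\mathcal T$ state that every element has exactly one label, and that
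$$\begin{aligned}
Z_0&\sqsubseteq\forall\mathsf{pre}.\bot\sqcap\forall\mathsf{col}.\bot\sqcap\forall\mathsf{row}.\bot,\\
Z_1&\sqsubseteq\exists\mathsf{pre}.\top\sqcap\forall\mathsf{pre}.Z_0\sqcap\forall\mathsf{col}.\bot\sqcap\forall\mathsf{row}.\bot,\\
\neg Z_0\sqcap\neg Z_1&\sqsubseteq\exists\mathsf{pre}.\neg Z_0\sqcap\exists\mathsf{col}.\top\sqcap\exists\mathsf{row}.\top.
\end{aligned}$$
Neither $\Sigma$ nor $\mathcal T$ depends on $w$.

**Lemma 6.2** (Positive definitions)**.** *From $w$ one can compute positive existential formulas $\mathrm{neq}(u,v)$ and, for each cell content $c$, $\mathrm{next}_c(m,i,j)$, such that in every $\mathcal S_k$:*

- *$\mathrm{neq}(u,v)$ holds if and only if $u\ne v$;*
- *$\mathrm{next}_c(m,i,j)$ holds if and only if $m+1$ is the number of $(i,j)$ and $c=c(i,j)$. This includes the case $m=k$.*

*Proof.* Let $\mathrm{neq}_0(u,v)$ say that $u$ and $v$ carry different labels, or that some element has coordinates $(u,v)$ or $(v,u)$. Put
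$$\mathrm{neq}_{l+1}(u,v)=\mathrm{neq}_l(u,v)\vee\bigvee_{r\in\{\mathsf{col},\mathsf{row}\}}\exists u'v'\,\big(r(u,u')\wedge r(v,v')\wedge\mathrm{neq}_l(u',v')\big),$$
and $\mathrm{neq}=\mathrm{neq}_2$. In $\mathcal S_k$, each of these formulas implies $u\neq v$.

Conversely, let $u\ne v$. If one of them is $0$ or $1$, their labels differ. Otherwise they have distinct corresponding coordinates $u',v'\le j$, where $j$ is the row of $k$. Again, either one of these is $0$ or $1$, or they have distinct corresponding coordinates $u'',v''\le j-1$. All pairs in rows up to $j-1$ are present in $\mathcal S_k$, so $\mathrm{neq}_0(u'',v'')$ holds.

For $\mathrm{next}_c$, first specify $(i,j)$. If $m=1$, it is $(0,1)$. If $m$ has coordinates $(i',j')$, it is $(0,j'+1)$ when $i'=j'-1$, and $(i'+1,j')$ when $i'\ne j'-1$. These conditions are positive existential in $Z_0$, $Z_1$, the roles, equality and $\mathrm{neq}$.

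Then express $c=c(i,j)$ by following its definition. The finitely many cases with $j\le j_0$ are described by $\mathsf{pre}$-paths to $Z_0$. The condition $j>j_0$ says that a $\mathsf{pre}$-path of length $j_0+1$ starts at $j$. The boundary cases are equalities, and their complement is expressed with $\mathrm{neq}$. In the remaining case, assert that there are elements with coordinates $(i-1,j-1)$, $(i,j-1)$ and $(i+1,j-1)$ whose labels $\lambda$ maps to $c$. Every element referred to is at most $m$, so it exists in $\mathcal S_k$. □

The *forbidden sentences* are the existential closures of the following formulas, for $r\in\Sigma_R$ and each cell content $c$:

- **(F1)** $r(u,v)\wedge r(u,v')\wedge\mathrm{neq}(v,v')$;
- **(F2)** $\mathsf{pre}(u,m)\wedge\mathrm{next}_c(m,i,j)\wedge\big[\bigvee_{c'\ne c}c'(u)\vee(\mathsf{col}(u,v)\wedge\mathrm{neq}(v,i))\vee(\mathsf{row}(u,v)\wedge\mathrm{neq}(v,j))\big]$.

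Every $\mathcal S_k$ is a model of $\mathcal T$ and satisfies no forbidden sentence.

**Lemma 6.3** (Rigidity)**.** *Every finite, acyclic, reduced model of $\mathcal T$ that satisfies no forbidden sentence is isomorphic to some $\mathcal S_k$.*

*Proof.* List the elements so that successors come first. The first element has no successors, so it has label $Z_0$ and forms $\mathcal S_0$. Suppose the elements listed so far induce $\mathcal S_k$, and let $u$ be the next one. All its successors lie in $\mathcal S_k$. Positive existential formulas that hold in $\mathcal S_k$ also hold in the whole model.

If $u$ has label $Z_0$ or $Z_1$, then by $\mathcal T$ it has the label and successors of the number $0$ or $1$. Otherwise, $\mathcal T$ and (F1) give it exactly one successor for each role, and its $\mathsf{pre}$-successor $m$ satisfies $1\le m\le k$. By (F2), it has the label and successors of the number $m+1$.

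In each case $u$ has the label and successors of a number that is at most $k+1$. If that number were at most $k$, two distinct elements would be bisimilar. So adding $u$ yields $\mathcal S_{k+1}$. □

*Proof of Theorem 6.1.* Let $H\notin\Sigma$ and
$$\mathcal O=\mathcal T\cup\{\,\top\sqsubseteq\ ?,\quad H\sqsubseteq\exists\mathsf{pre}.H\sqcup\exists\mathsf{col}.H\sqcup\exists\mathsf{row}.H\,\}.$$
Using a hidden name to detect infinite paths is a familiar device from uniform interpolation [Lutz and Wolter, 2011]. Write the forbidden sentences as unions of conjunctive queries, and remove equalities by identifying variables. Each resulting query, read as an ABox, is a positive example, and so is $\{H(a)\}$. The only negative example is $\{F(a)\}$. All examples have query $\bot$.

Suppose a completion fits. Take a finite model containing an $F$-element, and let $\mathcal I$ be the bisimulation quotient of its $\Sigma$-reduct. With $H$ empty, $\mathcal I$ is a model of the completed ontology, so it satisfies no forbidden sentence. It has no cycle, since interpreting $H$ as that cycle would refute the positive example $\{H(a)\}$. By Lemma 6.3, $\mathcal I$ is some $\mathcal S_k$. As it contains $F$, the machine halts.

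Conversely, let $\mathcal S_k$ contain $F$. For $d\le k$, define $\chi_d$ recursively as the conjunction of the label of $d$ and one concept for each role $r$. That concept is $\exists r.\top\sqcap\forall r.\chi_{d'}$ if $d$ has the $r$-successor $d'$, and $\forall r.\bot$ if it has none. The $\chi_d$ are pairwise disjoint, since $\chi_d$ forces all maximal $\mathsf{pre}$-paths to have length $d$.

Fill the hole with $\bigsqcup_{d\le k}\chi_d$. Then $\mathcal S_k$ is a countermodel of the negative example. Every model of the completed ontology has a $\Sigma$-homomorphism to $\mathcal S_k$, which sends the instances of $\chi_d$ to $d$. So it satisfies no forbidden sentence. It also has no infinite path, which makes $H$ empty. Hence the completion fits. □

By Theorem 5.3, adding one unused role name to this $\Sigma$ makes the problem decidable.

### 6.2 STRONG NEGATIVE EXAMPLES

Pawlowski [2026, Definition 3.2, Proposition 3.12 and Theorem 3.13] gives a computable family of concepts $\Phi(X)$, over one role $r$ and one concept name $X$, with two properties. It is undecidable whether $\Phi(C)$ is valid for some concept $C$ over $\{r\}$. Also, $X$ occurs only at role depth at most a constant $D\geq1$ that is the same for the whole family. Allowing further symbols in $C$ changes nothing, since they can be interpreted as empty.

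The single positive query $\Phi(?)$ therefore shows that unipolarity cannot be dropped from Theorem 5.1 or Theorem 5.3. We show that strong negative examples cause undecidability without repeating any hole. In contrast, the problem without a sketch is 2ExpTime-complete [Jung et al., 2021].

**Theorem 6.4.** *Let $\Sigma=\{r,s\}$, where $s$ is a spare role. There is a fixed sketch $\Psi$, in which every hole occurs once, such that fitting $\Psi$ to positive and strong negative examples under a hole-free ontology is undecidable. The examples can be fixed as well.*

*Proof.* Let $z$ be a new role, and put
$$\gamma_i=(?_i^+\sqcup B_i^+)\sqcap(?_i^-\sqcup B_i^-),\qquad\Psi=\mathit{Goal}\sqcup\bigsqcup_{i=0}^D\exists z.(\exists r.)^i\,\gamma_i .$$
Given $\Phi$, the ontology propagates each of the names $\mathit{Pos}$ and $\mathit{Neg}$ along $r$ and $z$. For $0\le i\le D$ it also contains
$$\mathit{Pos}\sqcap X\sqsubseteq B_i^+,\qquad \mathit{Pos}\sqcap\neg X\sqsubseteq B_i^-,\qquad \mathit{Pos}\sqcap\exists z.\Phi(X)\sqsubseteq\mathit{Goal},$$
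$$\mathit{Neg}\sqsubseteq\neg\mathit{Goal}\sqcap\neg B_i^+\sqcap\neg B_i^-.$$
All examples concern the individual $a$. The strong negative example is $\{\mathit{Neg}(a)\}$. The *main* positive example is $\{\mathit{Pos}(a),z(a,b)\}$. For $i\ne j$ there is a further positive example $\mathcal A_{ij}$. It consists of paths labeled $zr^i$ and $zr^j$ from $a$ to a common endpoint $c$, with the assertions $B_i^-(c)$ and $B_j^+(c)$.

Suppose $\Phi(C)$ is valid. Fill every $?_i^+$ with $C$ and every $?_i^-$ with $\neg C$. In the negative example, each $\gamma_i$ reduces to $C\sqcap\neg C$ at all reachable elements, and $\mathit{Goal}$ is false. In $\mathcal A_{ij}$, the endpoint satisfies $\gamma_i$ if it satisfies $C$, and $\gamma_j$ otherwise. In the main example, if $X$ and $C$ agree within $D$ $r$-steps of $b$, then $b$ satisfies $\Phi(X)$ and $a$ satisfies $\mathit{Goal}$. If they disagree after $i$ steps, then $\gamma_i$ holds there. So the completion fits.

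Conversely, let fillers $C_i^\pm$ fit. Their truth at an element is not affected by adding predecessors or by interpreting symbols outside $\Sigma$.

First, $C_i^+\sqcap C_i^-$ is unsatisfiable. Otherwise, attach a new $zr^i$-path from $a$ to one of its instances. Make $\mathit{Neg}$ true everywhere and all other concept names empty. Then $a$ satisfies the completed sketch, contrary to the strong negative example.

Second, $C_i^+\sqcup C_j^-$ is valid for $i\neq j$. Otherwise, attach $\mathcal A_{ij}$ with $c$ at a counterexample, and make only the asserted concept names true. Both $\gamma_i$ and $\gamma_j$ fail at $c$. In every other case $\gamma_l$ reduces to $C_l^+\sqcap C_l^-$ and fails. This refutes a positive example.

Thus $C_j^+\sqsubseteq\neg C_j^-\sqsubseteq C_i^+$ for all $i\ne j$. So all $C_i^+$ are equivalent to one concept $C$, and $C_i^-\sqsubseteq\neg C$. Suppose $\Phi(C)$ fails at an element $b$. Add $a$ with the single $z$-edge $(a,b)$. Make $\mathit{Pos}$ true everywhere and $\mathit{Goal}$ and $\mathit{Neg}$ empty. Interpret $X$ and the $B_i^+$ as $C$, and the $B_i^-$ as $\neg C$. This is a model of the ontology in which all $\gamma_i$ are empty, so it refutes the main example. Hence $\Phi(C)$ is valid. □

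## 7 CONCLUSION AND FUTURE WORK

For the sketches of Wu et al. [2026], one can decide under any hole-free $\mathcal{ALC}$ ontology whether a completion of any size exists. An expert can therefore be told that a sketch is wrong. The same holds for unipolar holes inside the ontology, provided that the fillers may use one spare role. In the undecidable cases, no computable choice of the size bound $b$ makes a bounded solver complete.

Two questions remain. The algorithm of Theorem 5.1 comes with no elementary time bound, and we have not determined the exact complexity of that case. Also, Theorems 6.1 and 6.4 both use symbols outside $\Sigma$. We do not know whether they hold when $\Sigma$ consists of exactly the symbols of the instance.

## A PROOF OF THEOREM 5.1

We compute a bound such that, if a finite reduced separating catalogue exists, then one exists within the bound. Exhaustive search and Theorem 4.5 then decide the instance. Choosing elements of very different sizes to avoid equalities is in the spirit of solving disequations over trees [Colmerauer, 1984].

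**Colors.** Let $\delta$ be the largest role depth in $\mathrm{cl}$. For $-1\le k\le\delta$, let $t|_k$ consist of the members of $t$ that contain no hole or have role depth at most $k$. Since $\omega$ has no holes, $t|_k$ is a type, and $t|_\delta=t$. For $k\geq 0$, if $t\to_r t'$, then $t|_k\to_r t'|_{k-1}$. Likewise, if $t'$ witnesses $\exists r.C\in t$ and this concept is in $t|_k$, then $t'|_{k-1}$ witnesses it there. Both facts also hold with $-1$ on both sides. Call $t$ *plain* if $t=t|_{-1}$.

The pairs $(t|_{-1},d)$ and $(t|_{-1},*)$, for $(t,d)\in\Gamma(\mathcal G)$, form a supported set in which all witnesses for (S3) can be taken at $*$. So the plain part of $\Gamma(\mathcal G)$ is the greatest supported set of plain pairs with that property. In particular, the plain types at $*$ do not depend on $\mathcal G$.

Write $\Gamma_{\mathcal G}(d)=\{t:(t,d)\in\Gamma(\mathcal G)\}$, and let the *color* $\kappa(d)$ be the set of plain types in it. By the preceding paragraph, the color is defined by modal greatest-fixpoint equations over $\Sigma$. It therefore depends only on the bisimilarity class of $d$.

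Let $\mathcal W$ be the $\Sigma$-interpretation whose elements are the bisimilarity classes of finite pointed $\Sigma$-interpretations. A finite reduced catalogue is a finite successor-closed subset of $\mathcal W$ with marks. Let $|w|$ be the number of elements reachable from $w$, including $w$.

Given a color $\kappa$ and a number $m$, we can compute an element $w$ of color $\kappa$ with $|w|>m$, or determine that none exists. Indeed, only finitely many elements have size at most $m$, and each is defined by its characteristic system of greatest-fixpoint equations. Exclude them all and apply Proposition 2.1.

**The bound.** We maintain a set $K$ of colors that are known to have finitely many elements, together with these elements. Initially $K=\emptyset$. Put $D=2\delta+n$.

Let $E_D$ consist of the elements reachable from those with a color in $K$. For $j<D$, let $E_j$ consist of the elements of $\mathcal W$ all of whose successors lie in $E_{j+1}$. These sets are finite, computable and successor-closed, and $E_D\subseteq\dots\subseteq E_0$. Put
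$$M=|E_0|+\big(n|N|+|\mathrm{Tp}|\big)\big(|\Sigma_R|\,2^{|\mathrm{Tp}|}+1\big)^D.$$
For $i=1,\dots,M$ and each $\kappa\notin K$, compute an element $w_{\kappa,i}$ of color $\kappa$ with
$$|w_{\kappa,i}|>M+m_1+\dots+m_{i-1},\qquad\text{where } m_i=\max_{\kappa\notin K}|w_{\kappa,i}|$$
and an empty maximum is $0$. If a request fails, its color has finitely many elements and we can list them. In that case, add the color to $K$ and start again. There are finitely many colors, so this terminates. The bound is $M+m_1+\dots+m_M$.

**Unraveling.** Let $\mathcal G\subseteq\mathcal W$ be a finite separating catalogue. Fix one match of each negative example. Let $R$ contain the elements used by these matches. For each marked type occurring in $\Gamma(\mathcal G)$, also put into $R$ one element at which it occurs.

We build a graph $T$ with a depth function and a map $f:T\to\mathcal G$. Each node $x$ carries the concept names of $f(x)$. The nodes of depth $0$ are those of $R\cup(E_0\cap\mathcal G)$, with all edges of $\mathcal G$ between them, and $f$ is the identity on them. The nodes of $R_0=R\setminus E_0$ and all nodes created later are *active*. For an active node $x$ of depth $j<D$ and each $r\in\Sigma_R$:

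- add an $r$-edge from $x$ to each $r$-successor of $f(x)$ that lies in $E_{j+1}$;
- among the remaining $r$-successors $d$ of $f(x)$, choose one for each value of $\Gamma_{\mathcal G}(d)$, and create for it a new $r$-child $y$ of $x$, with depth $j+1$ and $f(y)=d$.

An active node of depth $j$ has $f(x)\notin E_j$. Hence it gets at least one child if $j<D$, and $\kappa(f(x))\notin K$ if $j=D$. Call the nodes of depth $D$ *leaves* and the others *inner*. We have $|T|\le M$, and every inner node $x$ satisfies:

$(\dagger)$ The map $f$ sends $r$-successors of $x$ to $r$-successors of $f(x)$. Every $r$-successor $d$ of $f(x)$ has $\Gamma_{\mathcal G}(d)=\Gamma_{\mathcal G}(f(y))$ for some $r$-successor $y\notin R_0$ of $x$.

Replace the $i$-th leaf $x$ by a copy of the pointed interpretation $w_i=w_{\kappa(f(x)),i}$. Let $\beta(x)\in\mathcal W$ be the resulting bisimilarity class of $x\in T$.

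**No nodes merge.** The $w_i$ have strictly increasing sizes, so they are distinct. Suppose $\beta(x)=w_i$ for an inner node $x$. Every leaf reachable from $x$ then has index at most $i$. Consider the $\beta$-images of the nodes of $T$ reachable from $x$, together with everything reachable from $w_1,\dots,w_{i-1}$. This set contains $w_i$. It is successor-closed, because the successors of $w_i$ are the images of the successors of $x$. So $|w_i|\le M+m_1+\dots+m_{i-1}$, a contradiction.

Thus no leaf shares its image with another node. We extend this to all active nodes by downward induction on depth. Let $x$ be active and inner, with an $r$-child $y$, and let $\beta(x')=\beta(x)$. Then $x'$ is inner and has an $r$-successor $y'\in T$ with $\beta(y')=\beta(y)$. By induction $y'=y$. The only predecessor of $y$ in $T$ is $x$, so $x'=x$.

On the remaining nodes $\beta$ is the identity. Hence $\beta$ is injective, and we identify $T$ with its image. Let $\mathcal G'\subseteq\mathcal W$ consist of everything reachable from $T$. Mark $x\in T$ with $Y_i$ if its depth is at most $\delta$ and $f(x)\in Y_i^{\mathcal G}$, and mark nothing else. Then $\mathcal G'$ is reduced and within the bound. Inner nodes have the same successors in $\mathcal G'$ as in $T$.

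**Colors are preserved.** We claim that $\kappa(x)=\kappa(f(x))$ for all $x\in T$. This is clear for leaves and on $E_0\cap\mathcal G$. The color of an element is determined by its concept names and, for each role, the set of colors of its successors. So for inner nodes of positive depth the claim follows from $(\dagger)$ by downward induction.

It remains to treat $R_0$. By $(\dagger)$ and the cases already proved, adding the pairs $(t,x)$ with $x\in R_0$ and $t\in\kappa(f(x))$ to $\Gamma(\mathcal G')$ gives a supported set. So does adding the pairs $(t,f(x))$ with $x\in R_0$ and $t\in\kappa(x)$ to $\Gamma(\mathcal G)$. Maximality gives both inclusions.

**Types are preserved.** We prove by induction on $k=-1,\dots,\delta$ that, for $x\in T$:

- **(a)** if $\mathrm{depth}(x)+k\le\delta$ and $(t,f(x))\in\Gamma(\mathcal G)$, then $(t|_k,x)\in\Gamma(\mathcal G')$;
- **(b)** if $\mathrm{depth}(x)+k<D$ and $(t,x)\in\Gamma(\mathcal G')$, then $(t|_k,f(x))\in\Gamma(\mathcal G)$;
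- **(c)** if an unmarked type $t$ occurs in one of $\Gamma(\mathcal G)$ and $\Gamma(\mathcal G')$, then $(t|_k,*)$ belongs to the other.

The case $k=-1$ was just shown. Let $k\ge0$. By induction, whenever a type $t'$ occurs in one of the two sets, $t'|_{k-1}$ occurs in the other. For unmarked $t'$, this is (c). A marked type in $\Gamma(\mathcal G)$ occurs in $R$, at depth $0$, so (a) applies. A marked type in $\Gamma(\mathcal G')$ occurs at depth at most $\delta$, so (b) applies.

This supplies all the witnesses required by (S3), and so it proves (c). In (a) and (b), the node $x$ is inner, and (S1) holds by the choice of marks. Successors of $x$ have depth at most $\mathrm{depth}(x)+1$, so (S2) follows from $(\dagger)$ and the induction hypothesis. A pair that satisfies (S1)–(S3) relative to $\Gamma$ belongs to $\Gamma$, which completes the step.

**Conclusion.** By (a) and (c) with $k=\delta$, the chosen matches of the negative examples remain matches in $\mathcal G'$.

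Suppose a positive example had a match in $\mathcal G'$. Its anchored individuals, defined as in Lemma 4.4, are mapped to nodes of $T$ of depth at most $\delta+n-1$. Apply $f$ to these nodes, and send all other individuals to $*$. Since $(\delta+n-1)+\delta<D$, statements (b), (c) and $(\dagger)$ show that this is a match in $\mathcal G$, a contradiction. So $\mathcal G'$ is separating. □

## B PROOF OF THEOREM 5.3

By Lemma 5.2, we must decide whether a safe candidate exists. Splitting matches into trees follows the standard approach to conjunctive queries [Lutz, 2008]. The folding step is a variant of the colored blocking of Gogacz et al. [2018].

Let $\mathcal B$ be the disjoint union of the negative ABoxes. A candidate is *rooted* if:

- it contains $\mathrm{ind}(\mathcal B)$, and the required homomorphisms are identities;
- the only edges entering individuals are those of $\mathcal B$;
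- every element is reachable from an individual.

A safe candidate, with homomorphism $g$ from $\mathcal B$, can be made rooted. Add each individual $b$ as a new element with the names and successors of $g(b)$, add the edges of $\mathcal B$, and delete the unreachable elements. The result has a bounded morphism to the original, so it is a candidate, and it is safe by Lemma 4.2.

The *unraveling* $U(\mathcal I)$ of a rooted candidate consists of the paths $b\,r_1d_1\cdots r_ld_l$ in $\mathcal I$, where $b$ is an individual and no $d_i$ is one. It has the edges of $\mathcal B$ and the edges that extend a path by one step. Concept names and marks are inherited from the last element. The map to the last element is a surjective bounded morphism. So by Lemma 4.2, $U(\mathcal I)$ is safe if $\mathcal I$ is.

**Lemma B.1** (Folding)**.** *If $U(\mathcal I)$ is safe for a rooted candidate $\mathcal I$, then a safe candidate exists.*

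*Proof.* Identify two paths if both have length at least $2n$, their lengths agree modulo $n+1$, and their last $n$ steps agree, including the element from which these steps start. The quotient $\mathcal I'$ is finite. The last-element map is a surjective bounded morphism from $\mathcal I'$ to $\mathcal I$, so $\mathcal I'$ is a candidate. By Lemma 4.2, both $\Gamma(\mathcal I')$ and $\Gamma(U(\mathcal I))$ are preimages of $\Gamma(\mathcal I)$.

Suppose a positive example has a match in $\mathcal I'$. Consider the graph formed by the individuals with $d_b\ne*$ and the $\Sigma$-role assertions between them. It suffices to map each connected component homomorphically into $U(\mathcal I)$ while preserving last elements, since this gives a match there.

If some $d_b$ in the component is a path of length at most $n$, then all of them have length less than $2n$. On that part, $\mathcal I'$ and $U(\mathcal I)$ coincide.

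Otherwise, every edge increases the length by one modulo $n+1$. A simple undirected cycle in the component has at most $n$ edges, so it has equally many forward and backward edges. Hence there is a level function $\ell$, with minimum $0$ and maximum below $n$, that increases by one along every edge. Let $\pi_b$ be the walk in $\mathcal I$ formed by the last $\ell(b)$ steps of $d_b$. For an assertion $r(b,c)$, the walk $\pi_c$ extends $\pi_b$ by one $r$-step. By connectedness, all these walks start at the same element. Choose a path $p\in U(\mathcal I)$ ending in that element, and map $b$ to $p$ followed by $\pi_b$. □

**Making (S3) local.** For $H\subseteq\mathrm{Tp}$, define $\Gamma_H$ like $\Gamma$, except that the witnesses in (S3) are taken from $H$. The pairs $(t,*)$ in $\Gamma_H$ depend only on $H$.

Let $q=|\mathrm{Tp}|$. A sequence $H_0=\mathrm{Tp},H_1,\dots,H_q$ is *valid* for $\mathcal I$ if each $H_{j+1}$ contains all types occurring in $\Gamma_{H_j}(\mathcal I)$. By induction on $j$, validity implies $\Gamma(\mathcal I)\subseteq\Gamma_{H_j}(\mathcal I)$ for all $j$. If each $H_{j+1}$ consists of exactly those types, the sequence decreases and is stationary by step $q$. In that case $\Gamma_{H_q}(\mathcal I)$ is supported, so it equals $\Gamma(\mathcal I)$.

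**Summaries.** A *pattern* is a directed tree with at most $n$ nodes, whose edges carry roles of $\Sigma$ and whose nodes each carry at most $n$ types. There are exponentially many patterns. Given $H_q$, a pattern *holds* at $d$ if it maps homomorphically into $\mathcal I$ so that the root goes to $d$, no other node goes to an individual, and each node carrying $t$ goes to some $d'$ with $(t,d')\in\Gamma_{H_q}(\mathcal I)$.

A *summary* consists of a sequence $H_0=\mathrm{Tp},\dots,H_q$, a set $\Pi_b$ of patterns for each $b\in\mathrm{ind}(\mathcal B)$, and a further set $\Pi$ of patterns. A rooted candidate *obeys* the summary if the sequence is valid for it, every pattern holding at $b$ is in $\Pi_b$, and every pattern holding at a non-individual is in $\Pi$.

From a summary, form a labeled graph $Q$. Start with the individuals and $\Sigma$-edges of $\mathcal B$. Glue the root of a copy of each pattern in $\Pi_b$ to $b$, taking the union of the labels. Add a disjoint copy of each pattern in $\Pi$. Define matches in $Q$ by allowing a pair $(t,d)$ when $t$ labels $d$, and a pair $(t,*)$ when it lies in $\Gamma_{H_q}$. The summary is *safe* if no positive example has a match in $Q$. This can be checked in exponential time.

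**Lemma B.2.** *Some rooted candidate has a safe unraveling if and only if some rooted candidate obeys a safe summary.*

*Proof.* ($\Rightarrow$) Take the exact sequence $H_j$ and exactly the patterns that hold. Then $Q$ maps homomorphically into $U(\mathcal I)$, and each allowed pair is sent into $\Gamma(U(\mathcal I))$. So the summary is safe.

($\Leftarrow$) A match in $U(\mathcal I)$ uses at most $n$ elements. Label each with the types that the match assigns to it, and take the induced $\Sigma$-edges. Without the edges of $\mathcal B$, this is a disjoint union of patterns in which individuals occur only as roots. Since $\Gamma\subseteq\Gamma_{H_q}$, each pattern holds at the last element of its root, so the summary lists it. Hence the match can be reproduced in $Q$. □

**Testing obedience.** We express obedience in the $\mu$-calculus. For $j\le q$ and $t\in\mathrm{Tp}$, introduce a variable $Z_{j,t}$ with the greatest-fixpoint equation
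$$Z_{j,t}=\mathrm{loc}_{j,t}\wedge\bigwedge_{r\in\Sigma_R}\Big([r]\bigvee_{t\to_rt'}Z_{j,t'}\ \wedge\bigwedge_{\exists r.C\in t}\langle r\rangle\bigvee_{t\to_rt',\ C\in t'}Z_{j,t'}\Big).$$
Here $\mathrm{loc}_{j,t}$ is the propositional condition (S1), conjoined with the truth value of (S3) relative to $H_j$. The variable $Z_{j,t}$ defines $\{d:(t,d)\in\Gamma_{H_j}\}$. Each pattern becomes a modal formula over these variables.

We require $\omega$ everywhere, and $\varphi_e$ at the individual of each negative example $e$. We require $\neg Z_{j,t}$ everywhere for $j<q$ and $t\notin H_{j+1}$. We also require the negations of the unlisted patterns, at the individuals and the non-individuals respectively. The part of validity that concerns $*$ is checked directly.

To remove the ABox, represent all individuals by one root, with a private copy $A_b$ of each concept name or mark and a private copy $r_b$ of each role for every individual $b$. The $r_b$-edges stand for the $r$-edges from $b$ to non-individuals. Give every variable and subformula $\theta$ a copy $\theta_b$, evaluated at the root, with
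$$(\langle r\rangle\theta)_b=\langle r_b\rangle\theta\vee\bigvee_{r(b,c)\in\mathcal B}\theta_c$$
and dually for $[r]$. Edges of a pattern that leave $b$ use only the first disjunct. "Everywhere" means at each individual and at every element reachable from an $r_b$-successor of the root.

The resulting formula has exponential size. It has a finite model exactly when some rooted candidate obeys the summary. By Proposition 2.1, this is decidable in doubly exponential time. There are doubly exponentially many summaries, so Lemmas 5.2, B.1 and B.2 give membership in 2ExpTime.

**Hardness.** Take a hole-free ontology and a single hole as the common query. Jung et al. [2021] prove this problem 2ExpTime-hard when the filler may use $\Sigma$ and arbitrarily many fresh concept names. Their Theorem 2 shows that fresh role names add no further power, so a solution with a spare role yields one with fresh concept names.

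Conversely, one spare role $s$ simulates fresh concept names $X_1,\dots,X_k$: replace $X_j$ by $(\exists s.)^{j+1}\forall s.\bot$. Entailments are preserved, because the $X_j$ do not occur in the ontology or the ABoxes. Given a countermodel, add disjoint copies of it, and choose distinct elements $d_0,\dots,d_k$ in the copies. Add the $s$-edges $d_{i+1}\to d_i$, and an $s$-edge from each original $X_j$-element to $d_j$. On the original part, the replacement concept then has the extension of $X_j$, so non-entailments are preserved too. The two problems therefore have the same answers. □
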